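# Contextual Stochastic Block Model: The Communication Cost of Combining Graph and Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Sen proved that weak recovery in the sparse contextual stochastic block model is possible when $\lambda^2+\mu^2/\gamma>1$. This includes a region where the graph and the covariates are each useless alone. We ask how much information must pass between the two sources there. If one party holds the graph and another holds the covariates, weak recovery takes $\Theta(n\log n)$ bits, with no restriction on interaction or computation. Near the threshold we also find the constant: it tends to $d/2$, the cost of transmitting the entire graph. Thus a graph of bounded average degree admits no shorter summary, even an interactive one, that preserves the threshold.

## 1 Introduction

Node covariates can expose communities that a network alone does not reveal. The two kinds of data often have different owners, and one would like to combine them through short summaries, such as estimated memberships or low-dimensional embeddings. We study whether this is possible.

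We use the model of [DMMS18, LS23]. Fix $d>1$, $\lambda\in(0,1)$ and $\mu>0$, and put
$$\theta=\lambda/\sqrt d,\qquad \chi=1/(1-\lambda^2).$$
The labels $\sigma\in\{\pm1\}^n$ are uniform. Given $\sigma$, the graph $A$ contains each pair $\{i,k\}$ independently with probability $d(1+\theta\sigma_i\sigma_k)/n$. The covariate matrix $B\in\mathbb R^{n\times p}$ is $\sqrt{\mu/n}\,\sigma u^\top$ plus independent standard Gaussian noise, where $u\sim\mathcal N(0,I_p)$ and $n/p\to\gamma\in(0,\infty)$. An estimator $\hat\sigma\in[-1,1]^n$ achieves *weak recovery* if $\liminf n^{-1}\mathbb E|\sigma^\top\hat\sigma|>0$.

By [LS23, Theorem 2], weak recovery is possible if $\lambda^2+\mu^2/\gamma>1$ and impossible if $\lambda^2+\mu^2/\gamma<1$. Both sources are therefore needed in the region
$$\lambda^2<1,\qquad \mu^2/\gamma<1,\qquad \lambda^2+\mu^2/\gamma>1.\tag{1}$$
The estimator of [LS23] counts walks that switch between the sources about $\log n$ times. We show that no method can keep the sources apart.

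(i) Throughout (1), order $\log n$ bits per vertex must be exchanged, although each label is a single bit.

(ii) Near the threshold, sending the whole graph is asymptotically optimal.

### 1.1 Main Results

**Definition 1 (Protocols).** Alice holds $A$ and Bob holds $B$. They share randomness, have unlimited computing power, and exchange bits in any number of rounds. One of them then outputs $\hat\sigma$. Let $c_*=c_*(d,\lambda,\mu,\gamma)$ be the infimum of those $c$ for which weak recovery is achieved by protocols that never exchange more than $c\,n\log_2n$ bits.

The graph has $(d/2+o(1))n$ edges, so it can be sent with $(d/2+o(1))\,n\log_2n$ bits. Hence $c_*\le d/2$ in (1).

**Theorem 1 (Order of the cost).** *If $\lambda^2<1$ and $\mu^2<\gamma$, there is $c>0$ such that every protocol with at most $c\,n\log_2n$ bits satisfies $n^{-1}\mathbb E|\sigma^\top\hat\sigma|\to0$. In particular, $0<c_*\le d/2$ throughout (1).*

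**Theorem 2 (Incompressibility at the threshold).** *Fix $d,\lambda,\gamma$, and any $c<d/2$ and $L<\infty$. There is $\delta>0$ with the following property. If $1<\lambda^2+\mu^2/\gamma<1+\delta$, then $n^{-1}\mathbb E|\sigma^\top\hat\sigma|\to0$ for every protocol with at most $L\,n\log_2n$ bits, of which Alice sends at most $c\,n\log_2 n$. Consequently*
$$c_*\longrightarrow d/2\qquad\text{as }\ \mu^2/\gamma\downarrow1-\lambda^2 .$$

**Remark.** The limit is needed in Theorem 2. Alice may send a random fraction $\alpha$ of her edges. By [LS23], this gives $c_*\le\alpha d/2$ whenever $\alpha d>1$ and $\alpha\lambda^2+\mu^2/\gamma>1$. So $c_*<d/2$ at every point of (1). We do not determine its exact value there.

### 1.2 Related Literature

The model originates in [YS21, DMMS18]. Its threshold was extended to several networks in [MN23] and, at bounded degree, in [GHL26]. Message passing algorithms for it are studied in [DZ23]. All of these works assume joint access to the data, and we know of no earlier communication lower bound for the model.

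Communication and memory lower bounds for other statistical problems appear in [BGMNW16, HLPS19, DH22, GHPS26]. For sparse random graphs, [KK19] proves an $\Omega(n)$ space bound for approximating the maximum cut in one pass. The closest precedents for our logarithmic factor are [SER18] and [KW23]. They show that information about a spike grows at a limited rate under matrix–vector queries and under linear measurements of a Gaussian matrix, respectively. Our messages are arbitrary, and their total length can be almost the entropy of the graph.

### 1.3 Technical Contributions

Two features obstruct a direct accounting of mutual information. First, $c\,n\log n$ bits can describe a positive fraction of the edges. The transcript may then carry order $n$ bits of information about $\sigma$ while being useless for recovery. Second, vertices of high degree amplify side information by unbounded factors.

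We instead follow the *cavity field* $h_t$ that the covariates exert on the labels under Bob's posterior at time $t$.

1. For every protocol, $h_t$ has the local moments of independent Gaussian observations of the labels, with some signal-to-noise ratio $s_t$. The proof adapts Chatterjee's use of Stein's method for spin glasses [Cha10]. To handle arbitrary messages, we integrate by parts in a direction that leaves Bob's input unchanged.
2. The graph responds linearly to this field. Unless Alice has essentially transmitted her edges, Bob can predict the response only if a constant fraction of the field lies in a small subspace identified through the transcript.
3. Such localization costs order $n$ bits each time $s_t$ grows by a constant factor, and this must happen order $\log n$ times.

**Organization.** Sections 2, 3 and 4 treat the cavity field, the response of the graph and localization. Section 5 proves both theorems.

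## 2 Cavity Fields along a Protocol

### 2.1 Setup

Fix a protocol with at most $L\,n\log_2n$ bits. By averaging, we may assume that it is deterministic. We may also assume that the output is written in the transcript, since randomly rounding it to $\{\pm1\}^n$ and sending it costs only $n$ bits.

For vectors in $\mathbb R^n$ or $\mathbb R^p$, write $(y,z)=y^\top z/n$ and $|y|^2=(y,y)$. The matrix norms $\|\cdot\|$ and $\|\cdot\|_F$ are the usual ones, and $P_V$ is the orthogonal projection onto $V$. The letter $K$ denotes constants that may change from line to line.

Let $\kappa>0$ be small. A quantity is *negligible* if its $L^2$ norm is $O(n^{-\iota+K\kappa})$, where $\iota,K>0$ do not depend on $\kappa$. We write $X\approx X'$ if $X-X'$ is negligible, and *w.h.p.* means with negligible failure probability. By Markov's inequality, we may take union bounds over $n^{O(\kappa)}$ such statements. We fix $\kappa$ so small that every negligible quantity below is $O(n^{-3\kappa})$.

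**A slightly better informed Bob.** Write the noise in $B$ as $\mathsf W(1)$, where $\mathsf W$ is a matrix Brownian motion. For $0<\tau\le1/10$, set
$$\nu=\frac{\mu}{1-\tau},\qquad m=\frac{\nu p}n,\qquad b=\nu m,\qquad \rho^2=\frac{2(1-\tau)}\tau,$$
$$Z=\frac{\mathsf W(1-\tau)}{\sqrt{1-\tau}},\qquad Z'=\frac{\mathsf W(1-\tau/2)-\mathsf W(1-\tau)}{\sqrt{\tau/2}},\qquad Y=\sqrt{\nu/n}\,\sigma u^\top+Z .$$
We always take $\tau$ small enough that $\lim b<1$. The protocol runs on $B$, which is a noisy version of $Y$.

Cut the transcript into $N=\lceil n^{2\kappa}\rceil$ equal blocks. For $0\le t\le N$, let $\Pi_t$ consist of the first $t$ blocks and the labels of a fixed set of at most $\sqrt n$ *pinned* vertices. Apart from the pins, the event $\{\Pi_t=\pi\}$ is a rectangle $\{A\in\mathcal A_\pi,\ B\in\mathcal B_\pi\}$. This has three consequences.

* **(R1)** Given $(\sigma,\Pi_t)$, the graph is independent of $(u,\mathsf W)$.
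* **(R2)** Given $(Y,\Pi_t=\pi)$, the matrix $Z'$ is independent of $(\sigma,u,A)$. Its relative entropy with respect to the standard Gaussian is at most $H_t=-\log\mathbb P(B\in\mathcal B_\pi\mid Y)$. Counting transcripts gives $\mathbb P(H_t>Ln\log n+z)\le e^{-z}$.
* **(R3)** Given $(Y,\Pi_t=\pi)$, the posterior density of $(\sigma',u')$ is proportional to $f_\pi(\sigma')\exp\big(\sqrt{\nu/n}\,\sigma'^\top Yu'-(1+\nu)u'^\top u'/2\big)$, where $f_\pi$ does not depend on $Y$.

Write $\mathbb E_t$ and $\mathrm{Cov}_t$ for this posterior, and define
$$x_t=\mathbb E_t\sigma',\qquad w_t=\mathbb E_tu',\qquad s_t=\nu|w_t|^2,\qquad a_t=m-s_t,$$
$$\ell=\sqrt{\nu/n}\,Yu,\qquad h_t=\sqrt{\nu/n}\,Yw_t-a_tx_t,\qquad \zeta_t=\ell-h_t-a_t\sigma .$$
Also put $h_{-1}=0$ and $s_{-1}=0$.

A posterior sample has the same joint law with $(Y,\Pi_t)$ as $(\sigma,u)$ does. Hence the largest coordinates of $\ell$, $h_t$ and $\zeta_t$ have exponential moments $n^{o(1)}$. We use this freely in Hölder's inequality.

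The first lemma is the pinning argument of [Mon08].

**Lemma 1.** *Given finitely many values of $\tau$, the pinned set can be chosen so that $\|\mathrm{Cov}_t(\sigma')\|/n$ and $\|\mathrm{Cov}_t(u')\|/n$ are negligible for all $t$.*

*Proof.* Revealing $\sigma_i$ lowers the expected trace of the covariance by at least $\sum_k\mathrm{Cov}(\sigma_i,\sigma_k)^2$. Reveal a uniformly random number, at most $\sqrt n$, of random labels. Then $\mathbb E\|\mathrm{Cov}_t(\sigma')\|_F^2\le Kn^{3/2}$. Sum over $t$ and $\tau$, and fix a choice no worse than the average.

Given $\sigma'$, the vector $u'$ is Gaussian with mean $\sqrt{\nu/n}\,Y^\top\sigma'/(1+\nu)$ and covariance $I/(1+\nu)$. This gives the second claim. ∎

Consequently, if $y$ is independent of $(\sigma,u)$ given $(Y,\Pi_t)$ and $|y|$ has moments $n^{o(1)}$, then
$$(y,\sigma-x_t)\approx0,\qquad (y,u-w_t)\approx0.\tag{2}$$
In particular, $(x_t,\sigma)\approx|x_t|^2$, $\ \nu(u,u-w_t)\approx a_t$, and $(w_j,w_t)\approx|w_j|^2$ for $j\le t$.

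### 2.2 Integration by parts

Adding $z$ to an entry of $Z$ and $-\rho z$ to the same entry of $Z'$ leaves $B$ unchanged, and so leaves the transcript unchanged. Let $F$ be smooth in $Y$ and an arbitrary function of $(\sigma,u,A,\Pi_N)$. Then
$$\mathbb E[(Z-\rho Z')_{ik}F]=\mathbb E[\partial_{ik}F],\tag{3}$$
where $\partial_{ik}=\partial/\partial Y_{ik}$ is taken with the transcript fixed. By (R3),
$$\partial_{ik}\mathbb E_tF=\mathbb E_t\partial_{ik}F+\sqrt{\nu/n}\,\mathrm{Cov}_t(F,\sigma_i'u_k').$$
Together with (2), this gives, uniformly in $i$,
$$J_i:=\sqrt{\nu/n}\sum_k\partial_{ik}w_{t,k}=\nu\,\mathbb E_t[\sigma_i'\,(u',u'-w_t)]\approx a_tx_{t,i}.\tag{4}$$

**Lemma 2.** *Let $j\le t$. Let $\psi_1,\dots,\psi_n$ be functions of $(\sigma,A,\Pi_t)$ and smooth functions of $(\zeta_t,h_t,x_t,s_t,h_j,s_j)$. Suppose that their values, and the $\ell^1$ norms of their gradients, are bounded by a random variable of $L^2$ norm $n^{O(\kappa)}$. Then*
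$$\frac1n\sum_i\mathbb E\Big[\zeta_{t,i}\psi_i-a_t\frac{\partial\psi_i}{\partial\zeta_{t,i}}\Big]\approx0 .$$

*Proof.* Let $v=u-w_t$ and $D_i=\sqrt{\nu/n}\sum_kv_k\partial_{ik}$. By (2) and (4), $\zeta_{t,i}\approx\sqrt{\nu/n}\,(Zv)_i+J_i$. Apply (3) to $\sqrt{\nu/n}\,v_k\psi_i$ and sum over $k$:
$$\mathbb E[\zeta_{t,i}\psi_i]\approx\mathbb E[D_i\psi_i]+\rho\sqrt{\nu/n}\ \mathbb E[(Z'v)_i\psi_i].$$

By (R2), we may replace $Z'$ in the last term by $S=\mathbb E[Z'\mid Y,\Pi_t]$, and $\|S\|_F^2\le2H_t$. Therefore
$$\mathbb E|Sv|^2/n\le2\,\mathbb E\big[H_t\|\mathrm{Cov}_t(u')\|\big]/n^2\approx0 .$$
So the last term is negligible on average over $i$.

For any $0\le j\le t$,
$$D_i\mathbb E_jF=\mathbb E_jD_iF+\nu\,\mathrm{Cov}_j\big(F,\sigma_i'(u',v)\big),$$
and $(u',v)\approx0$ by (2). Apply this to $F=\sigma_k'$, to $F=\sqrt{\nu/n}\,(Yu')_k$, and to $F=(w_j,u')$ with $w_j$ held fixed. It follows that $D_ix_{j,k}$, $D_is_j$ and $D_ih_{j,k}$ are negligible, uniformly in $i$ and $k$.

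Finally, $D_i\ell_k=\nu(u,v)1_{i=k}\approx a_t1_{i=k}$. The chain rule completes the proof. ∎

For $t=-1$, the same identity holds by ordinary integration by parts, provided the $\psi_i$ do not involve the transcript.

**Lemma 3.** *Let $V\subset\mathbb R^n$ be a subspace determined by $(\sigma,A,\Pi_N)$, of dimension $O(n^{1-\iota})$ for some $\iota>0$ independent of $\kappa$. Then*
$$\big|P_V\big(h_t-s_t\sigma-\rho\sqrt{\nu/n}\,Z'w_t\big)\big|\approx0.\tag{5}$$
*If $t\ge1$ and $V$ is determined by $(\sigma,A,\Pi_t)$, then w.h.p.*
$$|P_V(h_t-h_{t-1})|\le|s_t-s_{t-1}|+n^{-2\kappa/3}.\tag{6}$$

*Proof.* For a Euclidean unit vector $f\in V$, put
$$\xi_f=f^\top(Z-\rho Z')w_t-\sum_{i,k}f_i\partial_{ik}w_{t,k}.$$
Integrating by parts twice in the direction used for (3) gives
$$\mathbb E\xi_f^2\le(1+\rho^2)\,n\,\mathbb E|w_t|^2+\mathbb E\sum_{k,l}\Big(\sum_if_i\partial_{il}w_{t,k}\Big)^2 .$$
Over an orthonormal basis of $V$, the last terms sum to at most the expectation of
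$$\sum_{i,k,l}(\partial_{il}w_{t,k})^2=\nu n^2\,\mathbb E_t\big[(\sigma',\sigma'')(u',u'')(u'-w_t,u''-w_t)\big],$$
where the two posterior samples are independent. By (2), $n^{-2}\sum_f\mathbb E\xi_f^2\approx0$. Now (4) and $\nu(u,w_t)\approx s_t$ give (5).

For (6), write $w_t-w_{t-1}=(u-w_{t-1})-(u-w_t)$, and fix $j\in\{t-1,t\}$. Talagrand's inequality [Tal96] says that a law with relative entropy $H$ can be coupled to the standard Gaussian with mean squared distance at most $2H$. By (R2), we obtain $Z'=G+E$ with these properties:

* $G$ is standard Gaussian and independent of $(\sigma,u,A,Y,\Pi_j)$.
* Given $(Y,\Pi_j)$, the matrix $E$ is independent of $u$, and $\|E\|_F^2$ has mean at most $2H_j$.

As in Lemma 2, $|E(u-w_j)|/\sqrt n\approx0$. Given $(\sigma,A,\Pi_j)$, the subspace $V$ has at most $\exp(Kn^{1-2\kappa}\log n)$ possible values. A union bound over chi-square tails gives $|P_VG(u-w_j)|^2/n\le Kn^{-2\kappa}\log n$ w.h.p. Combining these bounds with (5) proves (6). ∎

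### 2.3 The field is locally Gaussian

The *broadcast tree* is a Poisson($d$) Galton–Watson tree with a uniform root label, in which each child agrees with its parent with probability $(1+\theta)/2$. Let $\mathsf E^\Delta$ denote expectation on this tree with fields $h_v=\Delta\sigma_v+\sqrt\Delta\,g_v$, where the $g_v$ are independent standard Gaussians. For a polynomial in the fields, this expectation is a polynomial in $\Delta$.

**Lemma 4.** *Let $-1\le j<t$, $\Delta=s_t-s_j$ and $r=O(\kappa\log n)$. For each vertex $o$, let $q_o$ be a polynomial of bounded degree in the coordinates of the radius-$r$ ball around $o$. Suppose its coefficients are determined by the labelled ball and have $\ell^1$ norm $n^{O(\kappa)}$. Then*
$$\frac1n\sum_oq_o(h_t-h_j)\approx\mathsf E^\Delta q .$$

*Proof.* W.h.p. every ball has $n^{O(\kappa)}$ vertices, and we restrict to this event. Put $y=h_t-h_j-\Delta\sigma$, so that $\zeta_j=y+\zeta_t$ and $a_j=\Delta+a_t$. The Hermite polynomials $H_\alpha(\cdot\,;a)$ of variance $a$ satisfy
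$$H_\alpha(\zeta_j;a_j)=\sum_{\alpha'\le\alpha}\binom{\alpha}{\alpha'} H_{\alpha'}(y;\Delta)H_{\alpha-\alpha'}(\zeta_t;a_t),\qquad H_{\alpha+e_i}(\zeta;a)=(\zeta_i-a\partial_i)H_\alpha(\zeta;a).$$

Consider a statistic $T=n^{-1}\sum_o\sum_{\alpha\ne0}c_{o,\alpha}H_\alpha$, with local coefficients as in the statement. By Lemma 2 at time $t$, the terms with $\alpha'\neq\alpha$ are negligible when tested against $T(y;\Delta)$. Hence
$$\mathbb E\,T(y;\Delta)^2\approx\mathbb E\,T(y;\Delta)\,T(\zeta_j;a_j).$$
Each partial derivative of $T$ is negligible, so Lemma 2 at time $j$ gives $\mathbb E\,T(\zeta_j;a_j)^2\approx0$. Thus $T(y;\Delta)\approx0$.

Expand $q_o(\Delta\sigma+y)$ in Hermite polynomials, and apply this to the coefficient of each power of $\Delta$. Only the constant terms remain, and these are the Gaussian expectations. Finally, the usual exploration couples two balls with two independent broadcast trees, with negligible error (cf. [MNS15]). Chebyshev's inequality then replaces the average over $o$ by the tree expectation. ∎

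Suppose $n^{-2\kappa}\le\Delta\le K$. By the method of moments, the conclusion then extends, w.h.p. and up to any fixed error, to bounded continuous functions of $(h_t-h_j)/\sqrt\Delta$ on balls of fixed radius.

Lemma 4 and (2) give
$$(x_t,h_t)\approx(\sigma,h_t)\approx s_t,\qquad|h_t|^2\approx s_t+s_t^2.\tag{7}$$
Since $(1+\nu)w_t=\sqrt{\nu/n}\,Y^\top x_t$, we have $(1+\nu)|w_t|^2=(x_t,h_t)+a_t|x_t|^2$. Therefore
$$s_t\approx(b-\nu s_t)\,|x_t|^2.\tag{8}$$

## 3 Linear Response of the Graph

Fix a depth $r$. Call a vertex $o$ *tame* if its radius-$r$ ball is a tree, and the degrees of the interior vertices along each path from $o$ sum to at most $K_1r$. A tame ball has $e^{O(r)}$ vertices. By an exponential moment bound, we can fix $K_1$ so that the root of the broadcast tree is untame with probability at most $\lambda^{2r}$.

On a tame ball, consider the Ising model with coupling $\beta=\operatorname{artanh}\theta$, fields $h$, and the true labels as boundary condition at depth $r$. Let $X_o(h)$ be the mean spin at $o$.

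Squared posterior means are subadditive over conditionally independent symmetric channels [EKPS00]. Indeed, channels with posterior means $\pm y$ and $\pm z$ combine to give $(y^2+z^2-2y^2z^2)/(1-y^2z^2)\le y^2+z^2$. Iterating this on the tree yields
$$\mathsf E^sX_o^2\le\chi s+\lambda^{2r}.\tag{9}$$

**Lemma 5.** *Let $r=O(\kappa\log n)$. Let $\omega=x_t$, or let $\omega=\mathsf M\sigma/n$, where $\mathsf M$ is a matrix determined by $(A,\Pi_t)$ with entries in $[-1,1]$. Then*
$$T:=\frac1n\sum_{o\ \mathrm{tame}}\omega_o\big(\sigma_o-X_o(h_t)\big)\approx0 .$$

*Proof.* Drop the index $t$. Put $\beta_i=\beta\sum_{k\sim i}\sigma_k$ and $e_i=\sigma_i-\tanh(h_i+\beta_i)$.

*Single sites.* Given all other variables, an unpinned $\sigma_i$ has field $\ell_i+\beta_i$, up to a negligible contribution from the non-edges. So $\mathbb E[\sigma_ie^{-\sigma_i(\ell_i+\beta_i)}\psi]\approx0$ whenever $\psi$ does not depend on $\sigma_i$. Substitute $\ell_i=h_i+a\sigma_i+\zeta_i$ and take $\psi=e^{a/2}\psi_i/\cosh(h_i+\beta_i)$. This gives
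$$\mathbb E[e_i\,e^{-\sigma_i\zeta_i-a/2}\,\psi_i]\approx0 .$$
Moreover,
$$e^{-\sigma_i\zeta-a/2}-1=(\zeta-a\partial_\zeta)\int_0^1(-\sigma_i)\,e^{-\sigma_iz\zeta-az^2/2}\,dz .$$
Lemma 2 therefore shows that
$$n^{-1}\textstyle\sum_i\mathbb E[e_i\psi_i]\approx0\tag{10}$$
for all $\psi_i$ as in that lemma which do not involve $\sigma_i$ or $\zeta$.

*Balls.* Let $\mathcal L$ be the generator of the heat-bath dynamics on a tame ball. Deleting the edges at the root changes the Poincaré constant by a factor of at most $e^{O(\deg o)}$, and leaves a product measure. By induction, the Poincaré constant is $e^{O(r)}$ for all fields. This is the path-density argument of [MS09].

Every configuration has probability at least $\exp(-e^{O(r)}(1+\max_i|h_i|))$. The standard mixing bound then shows that $\mathcal L^{-1}$, acting on centered functions, has sup-norm at most $e^{O(r)}(1+\max_i|h_i|)$. Solving $-\mathcal L\varphi=\sigma_o-X_o$ yields
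$$\sigma_o-X_o=\sum_{i\text{ in the ball}}e_i\,\varphi_{o,i},$$
where $\varphi_{o,i}$ does not depend on $\sigma_i$. Differentiating the equation shows that $\varphi_{o,i}$ and its gradient in $h$ are bounded by $e^{O(r)}(1+\max_i|h_i|)^2$.

Thus $T^2=n^{-1}\sum_ie_i\psi_i$, with $\psi_i=T\sum_o\omega_o\varphi_{o,i}$. Flipping $\sigma_i$ changes $T$ and each $\omega_o$ negligibly, so we may set $\sigma_i=1$ inside $\psi_i$. Then (10) gives $\mathbb ET^2\approx0$. ∎

For integers $R$ and $D$, delete all edges at vertices of degree greater than $D$. With distances measured in the remaining graph, define $C=C_{R,D}$ by
$$C_{ik}=\theta^{\operatorname{dist}(i,k)}\,1\{\operatorname{dist}(i,k)\le R\}.$$
Each row has at most $M=M(R,D)$ nonzero entries, so $\|C\|\le M$.

Since Lemma 4 only controls polynomials, we need a polynomial bound on the error in linearizing $X_o$.

**Lemma 6.** *Let $0\le s\le\bar s\le1/2$, and let $r$ be the least integer with $\lambda^r\le\bar s$. On each tame ball there are a linear form $P$ and a polynomial $q$ with $(X_o-P)^2\le q$ for all fields. They are determined by the labelled ball, their coefficients are $e^{O(r)}$, and the degree of $q$ depends only on $(d,\lambda)$. Moreover,*
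$$\mathsf E^s[q;\text{ tame}]\le K\bar s^2 .$$
*For each $\varepsilon>0$, if $R,D$ are large and then $\bar s$ is small, we also have $\mathsf E^s(P-(Ch)_o)^2\le\varepsilon\bar s$.*

*Proof.* We have $X_o=\tanh F_o$, where
$$F_v=h_v+\sum_{c\text{ child of }v}f(F_c),\qquad f(z)=\operatorname{artanh}(\theta\tanh z),$$
and $F=\pm\infty$ on the boundary. All derivatives of $f$ are bounded, and $0\le\theta-f'(z)\le\theta\tanh^2z$.

Let $P^k_v$ be the degree-$k$ Taylor term of $F_v$ at $h=0$. For $k\ge1$,
$$P_v^k=1_{k=1}h_v+\sum_cT_c^k,\qquad T^k_c=f'(P_c^0)P_c^k+Q_c^k .$$
Here $Q^k_c$ is a polynomial in $P^1_c,\dots,P_c^{k-1}$ with bounded coefficients. It has weight $k$ when $P^l$ is given weight $l$.

*Moments.* We claim that every moment of $P_v^k/\bar s^{k/2}$ is bounded, uniformly in the height $n'$ of $v$ above the boundary. Use induction on $k$. Let $\alpha_{n'}$ be the mean of this variable given $\sigma_v=1$, and let $\upsilon_{n'}$ be its $L^2$ norm.

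Reversing all labels and fields reverses $T_c^k$. So the mean of $T_c^k$ given $\sigma_v=1$ is $\theta$ times its mean given $\sigma_c=1$. The formulas for compound Poisson sums, together with (9) at $s=0$, give
$$|\alpha_{n'+1}|\le\lambda^2|\alpha_{n'}|+K\lambda^{n'}\upsilon_{n'}+K,\qquad \upsilon_{n'+1}\le|\alpha_{n'+1}|+\lambda\upsilon_{n'}+K.\tag{11}$$
The limiting linear recursion has eigenvalues $\lambda^2$ and $\lambda$, so both sequences are bounded. For an even moment of order $l\ge4$, the leading coefficient in the corresponding recursion is $d\theta^l<1$, and all other terms are of lower order. Induction on $l$ proves the claim.

*Remainder.* Truncate each $F_v$ below degree $k_0$. Since $f$ is 1-Lipschitz, the error at the root is at most the sum over the ball of the errors made at single vertices. By Taylor's theorem, each of these is bounded by a sum of absolute values of monomials in $P_v^1,\dots,P_v^{k_0-1}$, of weights between $k_0$ and $k_0^2$.

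By Cauchy–Schwarz, the squared error at the root is bounded by a polynomial whose expectation on tame balls is at most $K(k_0)\,e^{Kr}\bar s^{k_0}$. The constant in the exponent does not depend on $k_0$. For large $k_0$, this expectation is $O(\bar s^2)$.

Take $P=P^1_o$. Up to a constant factor, $(X_o-P)^2$ is bounded by the polynomial just constructed plus
$$\min(2,|P_o^0|)^2+P^4+\sum_{2\le k<k_0}(P_o^k)^2 .$$
Each term has expectation $O(\bar s^2)$.

*The linear term.* In $P$, the coefficient of $h_v$ is the product of $f'(P^0)$ along the path to $v$. For $v$ at a fixed depth, it tends in probability to $\theta^{\operatorname{dist}(o,v)}$ as $r\to\infty$. The contribution of depths beyond $R$ obeys (11) without the additive constants for $R$ generations. It is therefore small for large $R$. Letting $D\to\infty$ finishes the proof. ∎

**Proposition 1.** *For each $\varepsilon>0$ and all large $R,D$, there is $s_*>0$ such that the following holds w.h.p. If $s_t\le s_*$ and $\bar s=\max(s_t,n^{-\kappa})$, then*
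$$|x_t|^2\le(x_t,Ch_t)+\varepsilon\bar s,\qquad|Ch_t|^2\le\chi s_t+\varepsilon\bar s.\tag{12}$$
*At the depth given by Lemma 6, we also have $n^{-1}\sum_{o\ \mathrm{tame}}X_o(h_t)^2=O(\bar s)$.*

*Proof.* There are $O(\log n)$ possible depths, so Lemmas 4 and 5 hold at all of them simultaneously. The fraction of untame vertices is $O(\bar s^2)$. By (2) and Lemma 5,
$$|x_t|^2=n^{-1}\sum_{o\ \mathrm{tame}}x_{t,o}X_o+O(\bar s^2).$$
By Lemmas 4 and 6, the mean square of $X_o-(Ch_t)_o$ over tame vertices is an arbitrarily small multiple of $\bar s$. Since $|x_t|^2=O(\bar s)$ by (8), Cauchy–Schwarz gives the first inequality.

The second follows from Lemma 4 and $\sum_k(d\theta^2)^k=\chi$. The last claim follows from the same two estimates. ∎

## 4 Localization of the Field

Call a pair of times $0\le j<t$ a *$\Lambda$-window* if $s_t\ge\Lambda s_j$ and $n^{-\kappa}\le s_t\le s_*$. We will construct subspaces $V_{t'}$, each determined by $(\sigma,A,\Pi_{t'})$ and of dimension $O(n^{1-\iota})$. A window is *localized* if
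$$|P_{V_{t'}}(h_t-h_j)|^2\ge c_2(s_t-s_j)\qquad\text{for all }t'\ge t.\tag{13}$$

**Proposition 2.**

*(a) Fix $\tau$ with $\lim b<1$. There are $c_1,c_2,s_*>0$ and $\Lambda>1$ such that, if $L\le c_1$, then w.h.p. every $\Lambda$-window is localized.*

*(b) Suppose Alice sends at most $c\,n\log_2n$ bits, where $c<d/2$. There are positive $c_2,s_*,K_2,\tau_0$, depending only on $(c,d,\lambda,\gamma)$, with the following property. If $\tau\le\tau_0$ and $1\le\chi b\le1+4\tau$, then w.h.p. every 2-window is localized. So is every $(1+K_2\tau)$-window with $s_t\le2n^{-\kappa/2}$.*

In both parts we average over the graph with Bob's vectors held fixed, which (R1) permits. An event that holds w.h.p. has, w.h.p., conditional probability $1-o(1)$ in such an average.

*Proof of (a).* Let $\Gamma=C-I$. Apply (12) with $\varepsilon$ small compared with $1/b-1$. By (7) and (8),
$$(x_t,\Gamma h_t)\ge2c_3s_t$$
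for a constant $c_3>0$.

Call a pair of vertices *heavy* if, given $(\sigma,\Pi_{t'})$, it lies in the support of $\Gamma$ with probability at least $n^{-1/2}$. Otherwise call it *light*. There are at most $Mn^{3/2}$ heavy pairs.

Suppose that $\eta n$ heavy pairs lie in the support of $\Gamma$. Since degrees are truncated, there are then $k=\eta n/K$ disjoint paths of length at most $R$ that join heavy pairs. For a fixed list of heavy pairs, the expected number of such paths is $O(\sqrt n)$. Hence $k$ disjoint ones occur with probability at most
$$(K\sqrt n)^k/k!=n^{-k/2}e^{O(n)} .$$
Given $\sigma$, there are at most $n^{c_1n}$ lists. So for any $\eta>0$ and small enough $c_1$, w.h.p. fewer than $\eta n$ heavy pairs lie in the support.

By Lemma 4, the empirical fourth moment of $h_t$ is $O(s_t^2)$. For small $\eta$, the heavy entries therefore contribute at most $c_3s_t$ to $(x_t,\Gamma h_t)$.

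Let $\bar\Gamma$ be the conditional mean of the light part of $\Gamma$ given $(\sigma,\Pi_{t'})$. Averaging over $A$ gives $(x_t,\bar\Gamma h_t)\ge c_3s_t/2$, and so $|\bar\Gamma h_t|^2\ge s_t/K$. Also $\|\bar\Gamma\|\le M$ and $\|\bar\Gamma\|_F^2\le M\sqrt n$.

Let $V_{t'}$ be spanned by the singular vectors of $\bar\Gamma$ with singular value at least $n^{-1/8}$. Its dimension is at most $Mn^{3/4}$, and $|P_{V_{t'}}h_t|^2\ge s_t/K$. By (7), $|h_j|^2\le3s_t/\Lambda$. Taking $\Lambda$ large gives (13). ∎

*Proof of (b).* Put $\varepsilon_1=(d/2-c)/3$ and $\iota=\varepsilon_1/(2d)$. Call a vertex *low* if it and all its neighbors have degree at most $D_1$. Choose $D_1$ so that w.h.p. all but $\varepsilon_1n/2$ edges join two low vertices.

**Step 1: many edges remain hidden.** We use a form of density restoration [GLMWZ16]. Condition on $\sigma$, on $\Pi_{t'}$, on the degree sequence and on the set of low vertices. While some unexamined pair is an edge with conditional probability at least $n^{-\iota}$, examine the first such pair and condition on the answer. Let $\mathcal G$ be the final $\sigma$-field.

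W.h.p. the graph has at most $dn$ edges and at most $n^{1+2\iota}$ pairs are examined. There are $n^{2\iota dn}e^{O(n)}$ answer strings of this kind. Given $(\sigma,B)$, Alice's bits determine the transcript. Hence at most $n^{(c+2\varepsilon_1)n}e^{O(n)}$ graphs of this kind have fewer than $\varepsilon_1n$ unexamined edges.

Each graph with $(d/2+o(1))n$ edges has probability at most $n^{-(d/2-o(1))n}$, and $c+2\varepsilon_1<d/2$. So w.h.p. at least $\varepsilon_1n$ edges are unexamined.

Let $A'$ be the adjacency matrix restricted to unexamined pairs and to the rows of low vertices. It has at least $\varepsilon_1n/(2D_1)$ nonzero rows. With bars denoting conditional means given $\mathcal G$,
$$\|A'\|\le D_1,\qquad\|\bar A'\|_F^2\le D_1n^{1-\iota}.$$

**Step 2: Bob predicts the response of the graph.** Put
$$\Delta=s_t-s_j,\qquad \hat h=(h_t-h_j)/\sqrt\Delta,\qquad \hat x=(x_t-x_j)/\sqrt\Delta .$$
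Let $\eta>0$ be small, and choose $C=C_{R,D}$ with $R,D$ large in terms of $\eta$. We claim that, on both kinds of window,
$$|\hat x-C\hat h|\le\eta.\tag{14}$$

Let $C'$ be a truncation at least as large as $C$ that satisfies (12) with accuracy $\varepsilon$. By (8) and (12), for $i\in\{j,t\}$,
$$|x_i-C'h_i|^2\le\chi s_i-|x_i|^2+3\varepsilon s_t\le4(\chi\tau+\varepsilon)s_t .$$
Hence $|\hat x-C'\hat h|^2\le16(\chi\tau+\varepsilon)s_t/\Delta$. This is at most $\eta^2/4$ in both cases:

* For 2-windows, take $\varepsilon$ and $\tau_0$ small in terms of $\eta$, and take $C'=C$.
* For the other windows, $s_t\to0$, so we may take $\varepsilon=\tau$. Then take $K_2$ large in terms of $\eta$, and $\tau_0\le1/K_2$.

Lemma 4 gives $|(C'-C)\hat h|\le\eta/2$, which proves (14).

**Step 3: the hidden edges matter.** For a nonempty set $I$ of neighbors of a low vertex, the linear form $\sum_{k\in I}(C\hat h)_k$ has a coefficient of size at least 1. If $\hat h$ had independent Gaussian coordinates of variance 1, this form would lie in $[-\eta_1,\eta_1]$ with probability at most $\eta_1$. There are at most $2^{D_1}$ sets $I$.

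Choose $\eta_1$ with $2^{D_1}\eta_1\le\varepsilon_1/(8D_1)$. By Lemma 4 and the method of moments, at most $\varepsilon_1n/(4D_1)$ low vertices have such a small sum. Therefore
$$|A'C\hat h|^2\ge c_4:=\varepsilon_1\eta_1^2/(4D_1).\tag{15}$$
The constant $c_4$ does not depend on $\eta$, $R$ or $D$.

**Step 4: conclusion.** On a tree, the vector $x_i=\sum_k\theta^{\operatorname{dist}(i,k)}h_k$ satisfies the Bethe Hessian identity (cf. [SKZ14])
$$\theta\sum_{k\sim i}x_k=\big(1+\theta^2(\deg i-1)\big)x_i-(1-\theta^2)h_i .$$
This is checked directly when $h$ is a coordinate vector. By Lemma 4, the pair $(C\hat h,\hat h)$ satisfies it on the low vertices up to an error of norm $\eta$, once $R,D$ are large and $s_*$ is small. By (14), the pair $(\hat x,\hat h)$ satisfies it up to $K\eta$, where $K=K(D_1,\theta)$.

Apart from $\theta A'\hat x$, every term of the identity is determined by $(\mathcal G,\hat x,\hat h)$. Averaging over $A$ thus gives $|A'\hat x-\bar A'\hat x|\le K\eta$. Averaging (14) gives $|\hat x-\bar C\hat h|\le2\eta$. For small $\eta$, (14) and (15) now yield
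$$|\bar A'\bar C\hat h|^2\ge c_4/2 .$$

Let $V_{t'}$ be spanned by the right singular vectors of $\bar A'\bar C$ with singular value at least $\sqrt{c_4}/4$. Its dimension is $O(n^{1-\iota})$. Since $|\hat h|^2\le2$ and $\|\bar A'\bar C\|\le D_1M$, we obtain (13) with $c_2=c_4/(2D_1M)^2$. ∎

## 5 Weak Recovery under a Communication Budget

### 5.1 Excluding macroscopic jumps

Proposition 2 applies only while $s_t\le s_*$, so we must show that $s_t$ cannot jump over this range. We begin with a version of the second moment bound of [LS23].

**Lemma 7.** *Let $x\in[-1,1]^n$ be a function of $Y$ and of independent randomness. Then for all $\varepsilon\in(0,1]$,*
$$\mathbb P\big((x,\sigma)\ge\varepsilon\big)\le K\varepsilon^{-1}e^{-\varepsilon^4n/K}.$$

*Proof.* Choose $\delta>0$ with $b'=(1+\delta)b$ bounded away from 1. Let $\tilde L_\sigma(Y)$ be the likelihood ratio against pure noise, with $u$ restricted to $u^\top u\le(1+\delta)p$. The restriction discards probability at most $e^{-n/K}$. Under pure noise, Gaussian integration gives
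$$\mathbb E\tilde L_\sigma\tilde L_{\sigma'}\le e^{b'n(\sigma,\sigma')^2/2}.$$

Two independent samples from any law on $\{(x,\sigma)\ge\varepsilon\}$ have mean overlap at least $\varepsilon^2$. Their overlap is thus at least $\varepsilon^2/2$ with probability at least $\varepsilon^2/2$. Therefore
$$\mathbb E\big(\mathbb E_\sigma\tilde L_\sigma1_{(x,\sigma)\ge\varepsilon}\big)^2\le2\varepsilon^{-2}\,\mathbb E_{\sigma,\sigma'}\big[e^{b'n(\sigma,\sigma')^2/2}\,1_{(\sigma,\sigma')\ge\varepsilon^2/2}\big].$$
Hoeffding's inequality and Cauchy–Schwarz complete the proof. ∎

The vector $x_0$ is one of at most $2^{\sqrt n}$ functions of $Y$. Lemma 7 with $\varepsilon=n^{-1/9}$, together with (2) and (8), shows that $s_0<n^{-\kappa}$ w.h.p.

**Proposition 3.** *Fix $s_*>0$.*

*(a) If $L$ is small enough, then w.h.p. $s_{t-1}\le n^{-\kappa/2}$ implies $s_t\le s_*$.*

*(b) If $\chi b\le1+4\tau$ and $\tau\le\chi\nu s_*/8$, then w.h.p. $s_t\le s_*$ for all $t$.*

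*Proof.* (b) Suppose $s_t>s_*$, and fix a large constant depth $r$. Lemma 5, the method of moments and (9) give $|x_t|^2\le\chi s_t+o_r(1)$. By (8),
$$s_t\le(1+4\tau-\chi\nu s_*)\,s_t+o_r(1).$$
This is a contradiction for large $r$.

(a) Let $\mathbb Q$ be the law of $G(n,d/n)$, and let $L_\sigma(A)$ be the likelihood ratio of the graph against $\mathbb Q$. Put
$$\mathcal A=\mathcal A_{\Pi_{t-1}},\qquad F=\mathbb P(\mathcal A\mid\sigma)/\mathbb Q(\mathcal A).$$
We first show that, for any fixed $\varepsilon>0$ and small enough $L$, w.h.p. $s_{t-1}\le n^{-\kappa/2}$ implies $\log F\le\varepsilon n$.

Expose the pairs $e=\{i,k\}$ in a fixed order, and write $\sigma_e=\sigma_i\sigma_k$. Let $q_e$ be the conditional probability under $\mathbb Q(\cdot\mid\mathcal A)$ that $e$ is an edge, given the earlier pairs. Put $\delta=\kappa/8$. Call $e$ *light* if $q_e\le n^{\delta-1}$, and *heavy* otherwise.

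Under $\mathbb Q(\cdot\mid\mathcal A)$, the product $\prod_{e\text{ light}}(1+\theta\sigma_e)^{A_e}e^{-\theta\sigma_eq_e}$ has mean at most 1. The law of $A$ given $(\sigma,\Pi_{t-1})$ has density $L_\sigma/F$ with respect to this measure. The non-edges contribute $e^{O(\log^2n)}$ to $L_\sigma$ w.h.p. By Markov's inequality, w.h.p.
$$\log F\le\theta\sum_{e\text{ light}}q_e\sigma_e+\#\{\text{heavy edges}\}\log2+O(\log^2n).$$

The first sum equals $\tfrac12n^{1+\delta}(\omega,\sigma)$ for a weight $\omega$ allowed in Lemma 5. By that lemma and Proposition 1, it is $O(n^{1+\delta-\kappa/4})=o(n)$.

To count heavy edges, fix a transcript.

* Under $\mathbb Q(\cdot\mid\mathcal A)$, the probability of more than $n^{2-\delta/2}$ heavy pairs but at most $dn$ edges is at most $\exp(-n^{1+\delta/2}/8)$.
* Under $\mathbb Q$, the first $n^{2-\delta/2}$ heavy pairs contain $\varepsilon n$ edges with probability at most $n^{-\varepsilon\delta n/2}e^{O(n)}$.

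On graphs with at most $dn$ edges, $L_\sigma\le e^{O(n)}$. If $L<\varepsilon\delta/2$, a union bound over transcripts shows that w.h.p. there are fewer than $\varepsilon n$ heavy edges. This proves the bound on $F$.

Now $F$ is the density of $(\sigma,Y,\Pi_{t-1})$ with respect to the experiment in which $A\sim\mathbb Q$ is independent of everything else. There are only $e^{o(n)}$ choices for the pins and for block $t$. So in that experiment, $x_t$ is one of $e^{o(n)}$ estimators covered by Lemma 7. Hence, for fixed $\varepsilon'>0$,
$$\mathbb P\big((x_t,\sigma)\ge\varepsilon',\ \log F\le\varepsilon n\big)\le\exp\big(\varepsilon n+o(n)-\varepsilon'^4n/K\big).$$
Take $\varepsilon'=s_*/2$ and $\varepsilon$ small, and conclude by (2) and (8). ∎

### 5.2 The cost of localization

Consider finitely many scales $\tau_k=2^{-k}\tau_0$. Let $Z'_k$ and $V^k$ denote $Z'$ and $V_N$ at scale $\tau_k$. Let $U^k$ be the span of $w_0,\dots,w_N$ at that scale.

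**Lemma 8.** *W.h.p., $\ \sum_k\|P_{V^k}Z_k'P_{U^k}\|_F^2\le5Ln\log n$.*

*Proof.* Condition on $(\sigma,u,A)$, and evaluate the subspaces at a fixed transcript. Then $V^k$ is deterministic and $U^k$ is a function of $\mathsf W(1-\tau_k)$. The matrix $Z_k'$ is the normalized increment of $\mathsf W$ on $[1-\tau_k,1-\tau_{k+1}]$.

Exposing these increments in order shows that the sum is dominated by a chi-square variable with $o(n)$ degrees of freedom. It exceeds $z$ with probability at most $e^{o(n)-z/4}$. Take a union bound over the $n^{Ln}$ transcripts. ∎

**Lemma 9.** *Fix $\tau$ and $\Lambda>1$, and suppose $s_*\le c_2/4$. The following implication holds w.h.p. Suppose there is a first time $t^*$ with $s_{t^*}>n^{-\kappa/2}$, that $s_{t^*}\le s_*$, and that all $\Lambda$-windows ending by time $t^*$ are localized. Then $s_{t^*}\le\Lambda n^{-\kappa/2}$, and*
$$\|P_{V_N}Z'P_U\|_F^2\ge\frac{c_2\,\kappa\,\tau}{20\log\Lambda}\,n\log n,\qquad U=\operatorname{span}(w_0,\dots,w_N).\tag{16}$$

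*Proof.* Suppose that $(t-1,t)$ is a $\Lambda$-window with $t\le t^*$, and put $\Delta=s_t-s_{t-1}$. Then (6), and (13) with $t'=t$, give
$$\sqrt{c_2\Delta}\le\Delta+n^{-2\kappa/3}.$$
This is impossible, since $(1-1/\Lambda)n^{-\kappa}\le\Delta\le c_2/4$. So up to time $t^*$, a step that ends at or above $n^{-\kappa}$ multiplies $s$ by less than $\Lambda$. This proves the first claim.

Since $s_0<n^{-\kappa}$, we can now choose $\lceil\kappa\log n/(5\log\Lambda)\rceil$ consecutive windows before $t^*$, each with ratio between $\Lambda$ and $\Lambda^2$. For such a window $(j,t)$, let $e$ be the Euclidean unit vector along $w_t-w_j$.

By (2), $\nu|w_t-w_j|^2\approx s_t-s_j$, and the Gram matrix of these unit vectors is $I+o(1)$ in operator norm. Then (5), and (13) with $t'=N$, give
$$\rho^2|P_{V_N}Z'e|^2\ge(1-o(1))\,c_2 .$$
Since $\rho^2\le2/\tau$, the squared Euclidean norm of $P_{V_N}Z'e$ is at least $c_2\tau n/3$. Summing over the windows proves (16). ∎

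### 5.3 Proofs of the theorems

The output is part of $\Pi_N$, so $(\hat\sigma,\sigma)\approx(\hat\sigma,x_N)$ by (2). If $t^*$ does not exist at some scale, then (8) gives $|(\hat\sigma,\sigma)|=O(n^{-\kappa/4})$ w.h.p. It therefore suffices to show that, w.h.p., $t^*$ fails to exist at one of the scales used.

*Proof of Theorem 1.* Use a single $\tau$ with $\lim b<1$. Take the constants of Proposition 2(a), with $s_*\le c_2/4$, and then fix $\kappa$. Choose $L>0$ small enough for Propositions 2(a) and 3(a), and such that
$$5L<c_2\kappa\tau/(20\log\Lambda).$$
If $t^*$ exists, these two propositions verify the hypotheses of Lemma 9. Then (16) contradicts Lemma 8. ∎

*Proof of Theorem 2.* Take the constants of Proposition 2(b), with $s_*\le c_2/4$. Decrease $\tau_0$ so that $1+4\tau_0<\chi$ and Proposition 3(b) applies.

The polynomial degrees and the exponents used above depend only on $(c,d,\lambda,\gamma)$. Indeed, $\tau$ and $L$ enter only through constant factors and constant radii. We can therefore fix $\kappa$ now, independently of $\tau$, $L$ and $\mu$.

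Choose an integer $k_*$ with
$$k_*\,c_2\kappa/(20K_2)>5L,$$
and set $\delta=\tau_{k_*}/\chi$. If $1<\lambda^2+\mu^2/\gamma<1+\delta$, then $1<\chi\mu^2/\gamma<1+\tau_{k_*}$. So for large $n$ we have $1\le\chi b\le1+4\tau_k$ at every scale $0\le k<k_*$.

Suppose that $t^*$ exists at all these scales. Proposition 3(b) gives $s_{t^*}\le s_*$. Lemma 9 with $\Lambda=2$ then gives $s_{t^*}\le2n^{-\kappa/2}$. We may now apply Lemma 9 with $\Lambda=1+K_2\tau_k$, and obtain
$$\|P_{V^k}Z'_kP_{U^k}\|_F^2\ge\frac{c_2\kappa}{20K_2}\,n\log n\qquad\text{for every }0\le k<k_* .$$
The sum of these bounds contradicts Lemma 8.

Taking $L=c$ shows that $\liminf c_*\ge c$ at the threshold, for every $c<d/2$. Since $c_*\le d/2$, the limit is $d/2$. ∎
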